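\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Simultaneous price and capacity bidding in balancing markets with energy storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In some balancing markets, a storage firm submits its price and its capacity together. Taylor, Mathieu, Callaway, and Poolla approximated such markets by a duopoly that commits capacities first, and left the simultaneous game open. We solve the simultaneous, pay-as-bid game for any number $N\geq2$ of identical firms, any horizon, and any imbalance sequence with a positive, continuous, sufficiently fast decaying joint density. Equilibria exist. All of them are symmetric, with randomized prices and with capacity a function of price, and they correspond exactly to the roots of one scalar equation. In a fixed market, the operator's overpayment is of order $1/N$.

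We then determine how many firms a long-horizon market needs. Suppose that storage is lossless and starts half full, that the imbalances are martingale differences with unit variance and bounded fourth moments, and that the horizon is at least $K^3$, where $K$ is the efficient capacity. For fixed $N$ and large $K$, every equilibrium supplies capacity of order only $K^{2/3}$ and costs a multiple of order $K^{1/3}$ of the optimum. There is a sharp threshold at $\log_{27/4}K$ firms: with a fixed percentage fewer, the cost ratio diverges in every equilibrium, and with a fixed percentage more, it tends to one. In the same regime, the sequential duopoly overcharges the operator by a factor of order $K$, so it does not approximate the simultaneous one.
\end{abstract}

\section{Introduction}\label{intro}
System operators increasingly pay storage to absorb the short-term mismatch between supply and demand. A storage firm in such a \emph{balancing market} decides how much capacity to withdraw from its other uses and what to charge for the energy it cycles. The operator would like to know whether these decisions produce enough capacity at a reasonable cost, and how many competitors that takes.

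Taylor, Mathieu, Callaway, and Poolla \cite{taylor} introduced a game for studying this question. It combines Bertrand-Edgeworth competition with random imbalances and dynamic states of charge. They solved the multi-period pricing game between two firms, and analyzed a preceding capacity stage when there is one period. They note that some operators collect prices and capacities at the same time, and offer their two-stage game partly as a tractable approximation to that format. Both simultaneous bidding and the extension to more than two firms appear among their open problems.

In this paper, we treat the two together over an arbitrary horizon. The firms have a common opportunity cost, leakage rate, and initial fraction of charge, and we assume a regularity condition that holds, for example, for every nondegenerate Gaussian imbalance sequence. There are three main results.
\begin{itemize}
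\item Theorem~\ref{thm:eq} describes all Nash equilibria. Although bids are two-dimensional, every equilibrium is symmetric and is supported on a curve. The curve is the unique solution of a Volterra-type equation whose only parameter is the firms' profit, and the profit is a root of a scalar equation.
\item Theorem~\ref{thm:limit} shows that, in a fixed market with $N$ firms, the operator's payment exceeds the least possible cost by an amount of order exactly $1/N$.
\item Theorem~\ref{thm:main} concerns lossless storage facing martingale-difference imbalances over a long horizon. If $K$ is the efficient capacity in units of one period's standard deviation, then the ratio of equilibrium cost to optimal cost is
\[
\max\left\{1,\;K\,(4/27)^N\right\}^{1/3}
\]
up to polynomial factors in $N$. It tends to one when $N\geq(1+\epsilon)\log_{27/4}K$. Thus no fixed number of firms is enough for all such markets, but a logarithmic number is.
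\end{itemize}

Simultaneous choice of price and quantity is known in industrial organization as production in advance \cite{maskin,gertner}. With deterministic demand, it has no pure equilibrium in the model of \cite{acemoglu}. The closest solved models that we know of are those of Montez and Schutz \cite{montez} and Stahl \cite{stahl}. In the equilibrium of \cite{montez}, a firm stocks all the demand that it targets at its price, and the game is related to an all-pay contest. Here the best capacity is interior and depends on the whole distribution of the capacity offered at lower prices. Stahl's firms choose a price and an advertising reach. His payoffs have the same form as ours when the function $V$ below is exponential, a case in which the best capacity does not vary with price. Symmetry is not automatic in games of this kind: Varian's model of sales has a continuum of asymmetric equilibria when there are three or more firms \cite{baye}. Competitive price dispersion under uncertain demand goes back to Prescott \cite{prescott}, and Dana \cite{dana} treats firms that can post many prices at once.

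Sequential capacity and price competition under uncertainty is studied for duopolies in \cite{reynolds,frutos}, and for many firms with random supply in \cite{li}, which also obtains a competitive limit. Work on competing storages in arbitrage markets \cite{cruise,anunrojwong,jiang} uses quantity competition. With linear prices, the efficiency loss in \cite{jiang} is bounded by a constant that depends only on the number of firms. Theorem~\ref{thm:main} shows that the cost ratio in a balancing market admits no such bound.

Section~\ref{model} describes the model, and Section~\ref{game} characterizes the equilibria. Section~\ref{analysis} evaluates their cost and compares simultaneous with sequential bidding. Section~\ref{conc} concludes. The proofs are in the appendix.

\section{Storage in balancing markets}\label{model}

\subsection{Physical modeling}
We use the storage model of \cite{taylor}. In periods $t=0,\dots,T$, the operator observes integrable random imbalances $B^t\in\mathbb{R}$. Firm $i$ has capacity $S_i$ and absorbs $X_i^t$. Its state of charge obeys
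\[
S_i^{t+1}=\alpha S_i^t+X_i^t,\qquad 0\leq S_i^t\leq S_i,\qquad S_i^0=\theta S_i,
\]
where $\alpha,\theta\in[0,1]$ are common to all firms. There are no power or ramp constraints.

Consider a single storage of capacity $z$ that absorbs as much of each imbalance as it can. Define
\[
V(z)=\frac{1}{T+1}\,\E\sum_{t=0}^T|X^t|,\qquad m=\frac{1}{T+1}\,\E\sum_{t=0}^T|B^t|,\qquad G(z)=m-V(z).
\]
We call $V$ the \emph{throughput}. The \emph{residual} $G$ is the imbalance per period left for conventional reserves.

\subsection{Market modeling}
Each of $N\geq2$ firms submits a price $p_i\in[0,R]$ and a capacity $S_i\geq0$, without seeing the other bids. Here $R$ is the price of conventional reserves, which are unlimited. The bids stand for the whole horizon. In each period the imbalance is allocated in merit order: the cheapest storage takes as much as it can, then the next, and so on. Tied firms are put in a uniformly random order at the outset. Firm $i$ receives $p_i|X_i^t|$ and bears an opportunity cost $\gamma S_i$ in each period.

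\section{Price and capacity competition}\label{game}

\subsection{Imbalance allocation and payoffs}
The first lemma shows that the dynamics affect payoffs only through $V$. Its ingredients are familiar from the theory of stop operators \cite{brokate} and truncated variation \cite{lochowski}.

\begin{lemma}\label{lem:agg}
If the firms ahead of firm $i$ in the merit order have total capacity $Z$, then firm $i$'s expected throughput per period is $V(Z+S_i)-V(Z)$. The function $V$ is concave and nondecreasing, and $0\leq V(z)\leq\min\{z,m\}$.
\end{lemma}

Firm $i$'s expected profit per period is therefore
\begin{equation}\label{payoff}
p_i\,\E\left[V(Z+S_i)-V(Z)\right]-\gamma S_i,
\end{equation}
where $Z$ is random if the rivals mix. We say that $V$ is \emph{regular} if it is differentiable on $[0,\infty)$ and there are constants $M$ and $M_a>0$, for every $a>0$, such that
\[
M_a(y-x)\leq V'(x)-V'(y)\leq M(y-x)\qquad\text{for }0\leq x\leq y\leq a.
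\]

\begin{lemma}\label{lem:reg}
If $(B^0,\dots,B^T)$ has a positive, continuous density $f$ with $f(b)=O(|b|^{-T-3})$, then $V$ is regular.
\end{lemma}

Serial correlation and nonzero means are allowed. From now on, we assume that $V$ is regular and that $0<\gamma<RV'(0)$. The \emph{efficient capacity} $K$ is defined by $RV'(K)=\gamma$. It minimizes $\gamma z+RG(z)$, and we denote the minimum by
\[
\cC^*=\gamma K+RG(K).
\]

\subsection{Equilibrium}
Let $n=N-1$, and let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. We think of $U_j$ as the quantile of rival $j$'s price. If a firm at quantile $q$ offers capacity $s(q)$, then the capacity ahead of quantile $q$, and the throughput that capacity $x$ obtains there, are
\[
Z_q=\sum_{j=1}^n s(U_j)\mathbf{1}\{U_j<q\},\qquad Q_q(x)=\E\left[V(Z_q+x)-V(Z_q)\right].
\]
For a parameter $w>0$, consider the equations
\begin{equation}\label{curve}
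s(q)=\underset{0\leq x\leq K}{\operatorname{argmax}}\;\frac{Q_q(x)}{w+x},\qquad p(q)=\gamma\,\frac{w+s(q)}{Q_q(s(q))},\qquad 0\leq q\leq1.
\end{equation}
In words, $p(q)$ is the lowest price at which a firm in position $q$ can earn $\gamma w$, and $s(q)$ is the capacity that earns it. Since $Q_q$ involves $s$ only on $[0,q)$, the equations can be solved forward in $q$.

\begin{theorem}\label{thm:eq}
Let $V$ be regular, $0<\gamma<RV'(0)$, and $N\geq2$.
\begin{enumerate}
\item For each $w>0$, (\ref{curve}) has a unique measurable solution $(p_w,s_w)$. Both functions are positive and continuous, and $p_w$ is strictly increasing.
\item The equation $p_w(1)=R$ has a root $w>0$.
\item A profile of mixed strategies is a Nash equilibrium if and only if, for some root $w$, every firm bids $(p_w(U),s_w(U))$ with its own independent uniform $U$. Each firm then earns $\gamma w$.
\end{enumerate}
\end{theorem}

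In particular, there are no pure or asymmetric equilibria, and profits are positive. We do not claim that the root is unique. All results below hold for every equilibrium.

The main difficulty is to exclude asymmetric equilibria, in which a firm might skip a range of prices and compensate with different capacities elsewhere. We do so by bounding a transport distance between two firms' bids, restricted to prices below $p$, and showing that it cannot leave zero as $p$ increases.

Theorem~\ref{thm:eq} and Theorem~\ref{thm:limit} below use only (\ref{payoff}) and the stated properties of $V$. They therefore also cover static production in advance with an integrable, inelastic random demand $D$, for which $V(z)=\E\min\{z,D\}$, whenever this function is regular.

\section{Analysis of electricity markets}\label{analysis}
Let $S=\sum_iS_i$ be the total capacity. In an equilibrium, the social cost and the operator's total payment to storage and reserves are, per period,
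\[
\cC=\E\left[\gamma S+RG(S)\right],\qquad \cP=\cC+N\gamma w.
\]
Thus $\cC^*\leq\cC\leq\cP$.

\subsection{Number of firms}
We first hold the market fixed and add firms.

\begin{theorem}\label{thm:limit}
Fix a regular $V$ and $0<\gamma<RV'(0)$. There are constants $c,C>0$ such that, for every $N\geq2$ and every equilibrium, each firm's capacity is at most $C/N$,
\[
\E(S-K)^2\leq\frac{C}{N},\qquad\text{and}\qquad\frac{c}{N}\leq\cP-\cC^*\leq\frac{C}{N}.
\]
\end{theorem}

The constants depend on the market, so this does not say how many firms a given market needs. We take up that question next.

\subsection{Dynamic effects}
When imbalances arrive quickly, the efficient capacity is large compared with any one of them, and the cumulative imbalance behaves like a random walk. We formalize this regime as follows.

\medskip
\noindent\textbf{Assumption A.} $V$ is regular, $\alpha=1$, $\theta=1/2$, and $T\geq K^3$. For all $t$,
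\[
\E[B^t\mid B^0,\dots,B^{t-1}]=0,\qquad \E(B^t)^2=1,\qquad \E(B^t)^4\leq\kappa.
\]
The capacity $K$ exceeds a constant that depends only on $\kappa$.

\medskip
Independent standard Gaussian imbalances satisfy the regularity and moment conditions. Under Assumption A, $c$, $C$, and the constants in $O(\cdot)$ are positive and depend only on $\kappa$, unless subscripts indicate otherwise. They may change from line to line. The next lemma follows from a standard second-moment identity for reflected processes; compare \cite{asmussen}.

\begin{lemma}\label{lem:rw}
Under Assumption A, $G(z)\leq\min\{1,1/z\}$ and $V'(z)\leq\min\{1,4/z^2\}$ for all $z>0$. For $1\leq z\leq5K$,
\[
G(z)=z^{-1}\left(1+O(z^{-2/3})\right),\qquad V'(z)=z^{-2}\left(1+O(z^{-1/3})\right).
\]
For $0\leq z\leq5K$, $G(z)\geq c/(1+z)$ and $V'(z)\geq c/(1+z)^2$.
\end{lemma}

As $K\to\infty$, it follows that $\gamma\sim R/K^2$ and $\cC^*\sim2R/K$. We can now state the main result.

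\begin{theorem}\label{thm:main}
Suppose that Assumption A holds, and let
\[
\Xi=\max\left\{1,\;K(4/27)^N\right\}^{1/3}.
\]
\begin{enumerate}
\item For every $N\geq2$ and every equilibrium,
\[
cN^{-2}\,\Xi\;\leq\;\frac{\cC}{\cC^*}\;\leq\;\frac{\cP}{\cC^*}\;\leq\;CN^3\,\Xi.
\]
\item For fixed $N$ and $\kappa$, both $S/K^{2/3}$ and its reciprocal are bounded in probability as $K\to\infty$, uniformly over equilibria.
\item Fix $\kappa$ and $\epsilon\in(0,1)$, and let $K\to\infty$. If $N\leq(1-\epsilon)\log_{27/4}K$, then $\cC/\cC^*\to\infty$. If $N\geq(1+\epsilon)\log_{27/4}K$, then $\cP/\cC^*\to1$ and $S/K\to1$ in probability. These limits are uniform over $N$, $T$, imbalance laws, and equilibria.
\end{enumerate}
\end{theorem}

An informal calculation, with $R=1$, explains the constant. A small storage that is first in the merit order is cycled constantly and captures nearly all the imbalance. When there are few firms, a firm at quantile $q$ therefore earns mainly from the event that no rival is cheaper, which has probability $(1-q)^n$. Its price must be of order $\gamma w(1-q)^{-n}$, and its best capacity at that price is of order $\sqrt w\,(1-q)^{-n/2}$. The firm that bids the cap earns mainly when all its rivals are small. If they all lie below quantile $q$, which has probability $q^n$, it collects a residual of about $(1-q)^{n/2}/\sqrt w$. Hence
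\[
\frac{w}{K^2}\approx\frac{1}{\sqrt w}\max_q\left(q^2(1-q)\right)^{n/2}=\frac{1}{\sqrt w}\left(\frac{4}{27}\right)^{n/2}.
\]
Profit falls to the order of $\cC^*$ when $w\approx K$, that is, when $(27/4)^n\approx K$. The proof does not assume that capacity increases with price, as this calculation does. It works with the expected residual instead.

\subsection{Simultaneous versus sequential bidding}
In the two-stage game of \cite{taylor}, capacities are committed and observed before prices are set. We evaluate it in the same multi-period market, with $\cP$ again denoting the operator's expected payment.

\begin{proposition}\label{prop:seq}
Under Assumption A, every subgame perfect equilibrium of the two-stage duopoly, with pure or mixed capacities, satisfies $cK\leq\cP/\cC^*\leq CK$.
\end{proposition}

By Theorem~\ref{thm:main}, the corresponding ratio for the simultaneous duopoly is of order $K^{1/3}$. The payments under the two formats thus differ by a factor of order $K^{2/3}$. Under sequential bidding, a firm can show that it is small, which induces a large rival to keep its price high. It then undercuts and captures much of the imbalance. Simultaneous bidding removes this commitment.

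\section{Conclusion and future work}\label{conc}
We have characterized all equilibria of a regular balancing market in which identical storages bid price and capacity together. In the long-horizon regime of Assumption A, the characterization has three implications for market design.
\begin{itemize}
\item With a fixed number of firms, energy payments attract a vanishing fraction of the efficient capacity as $K$ grows.
\item Entry is a strong remedy. Up to polynomial factors in $N$, each additional firm divides the cost ratio by $(27/4)^{1/3}\approx1.89$, until the market becomes competitive at about $\log_{27/4}K$ firms. This is an asymptotic statement, and the polynomial factors may matter at moderate $K$.
\item With two firms, collecting prices and capacities together costs the operator far less than collecting and revealing capacities first.
\end{itemize}

Several questions remain. Our symmetry argument needs a common opportunity cost, and Lemma~\ref{lem:agg} needs common leakage and no power limits. We have not determined when the root in Theorem~\ref{thm:eq} is unique. The threshold for the sequential game with many firms is open, as is the threshold for imbalances with long memory, whose residual need not decay like $1/z$.

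\section*{Appendix}
After rescaling prices and $\gamma$, we take $R=1$ throughout.

\begin{proof}[Proof of Lemma~\ref{lem:agg}]
Take the first $k$ firms in the merit order, with total capacity $z$ and total state of charge $x^t$. Together they absorb $\min\{B^t,z-\alpha x^t\}$ if $B^t\geq0$, and $-\min\{|B^t|,\alpha x^t\}$ otherwise. Since $x^0=\theta z$, they behave like one storage of capacity $z$. All allocations in a period have the same sign, so their throughputs add up to $V(z)$. Taking differences in $k$ proves the first claim.

Now fix a realization of $B$. Let $x^t$ be the state of this single storage, and let $\rho^t=|B^t|-|X^t|$. Consider any other schedule with
\[
y^0=\theta z,\qquad y^{t+1}=\alpha y^t+B^t-r^t,\qquad 0\leq y^{t+1}\leq z.
\]
The state $x^{t+1}$ is the projection of $\alpha x^t+B^t$ onto $[0,z]$, so
\[
\rho^t+|x^{t+1}-y^{t+1}|=|\alpha x^t+B^t-y^{t+1}|\leq|x^t-y^t|+|r^t|.
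\]
Summing gives $\sum_t\rho^t\leq\sum_t|r^t|$. Thus $\sum_t\rho^t$ is the minimum of $\sum_t|r^t|$ under constraints that are jointly linear in $(y,r,z)$, and it is convex in $z$. It is also bounded on $[0,\infty)$, hence nonincreasing. So the throughput is concave and nondecreasing for every realization. Finally, $|X^t|\leq\min\{z,|B^t|\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $\phi(b,z)=\sum_t|X^t|$ when $B=b$. This function is built from linear forms in $(b,z)$ by finitely many sums, maxima, and minima. It is therefore linear on each cell of a finite arrangement of hyperplanes through the origin. It is also concave and bounded in $z$, and vanishes at $z=0$. Hence, for almost every $b$,
\[
\phi(b,z)=\sum_k a_k\min\{z,l_k(b)\}\mathbf{1}\{b\in\Omega_k\}.
\]
Here the sum is finite, $a_k>0$, $\Omega_k$ is an open polyhedral cone, and $l_k$ is a linear form that is positive on $\Omega_k$. It follows that
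\[
(T+1)V'(z)=\sum_ka_k\,\Prob(B\in\Omega_k,\;l_k(B)>z).
\]
The decay of $f$ implies that each $l_k(B)$ has a bounded density, so $V'$ is Lipschitz.

For the lower bound, first let $T\geq1$. On the event that $-a-2<B^t<-a-1$ for all $t<T$ and $B^T>0$, we have $\phi(B,z)=\alpha\theta z+\min\{z,B^T\}$ for $z\leq a$. By concavity for each realization, $(T+1)(V'(x)-V'(y))$ is at least the probability that this event occurs with $x<B^T\leq y$. Since $f$ is positive and continuous, that probability is at least a constant times $y-x$. If $T=0$, then
\[
-V''(z)=(1-\alpha\theta)^2f((1-\alpha\theta)z)+(\alpha\theta)^2f(-\alpha\theta z),
\]
which is positive and continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
By concavity, a bid $(p,x)$ with $x>K$ is strictly dominated by $(p,K)$. We may therefore restrict capacities to $[0,K]$. In this proof, constants may depend on the game and on the equilibrium under consideration.

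\emph{Step 1: the curve.} For a random variable $Z\in[0,nK]$, let $Q(x)=\E[V(Z+x)-V(Z)]$ and
\[
\Psi(x)=Q(x)-(w+x)Q'(x).
\]
Then $\Psi(0)<0$, and $\Psi'=-(w+x)Q''\geq wM_{NK}$ almost everywhere on $[0,K]$. The derivative of $Q(x)/(w+x)$ has the sign of $-\Psi$. So this ratio has a unique, positive maximizer on $[0,K]$, namely the zero of $\Psi$, or $K$ if there is none.

Since $V$ and $V'$ are Lipschitz, the maximizer is Lipschitz in $w$ and in $Z\in L^1$, locally uniformly in $w>0$. Two candidate functions $s$ and $\tilde s$ give
\[
\E|Z_q-\tilde Z_q|\leq n\int_0^q|s-\tilde s|.
\]
Picard iteration and Gronwall's inequality therefore yield a unique solution $s_w$, continuous in $(q,w)$. Because $s_w>0$ and $V$ is strictly concave, $Q_q(x)$ is strictly decreasing in $q$ for $x>0$. Hence $p_w$ is strictly increasing.

We have $p_w(1)\geq\gamma w/m\to\infty$ as $w\to\infty$. Also $\Psi(x)\geq M_{NK}x^2/2-wV'(0)$, so $s_w\to0$ uniformly as $w\to0$. Then $\max_xQ_1(x)/(w+x)\to V'(0)$, and $p_w(1)\to\gamma/V'(0)<1$. A root exists by continuity.

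Suppose that all rivals use the curve of a root $w$. Ties have probability zero. At price $p_w(q)$, capacity $x\leq K$ earns $p_w(q)Q_q(x)-\gamma x\leq\gamma w$, with equality at $s_w(q)$. A price below $p_w(0)$ does no better than $p_w(0)$. So the profile is an equilibrium.

It remains to show that there are no others. Fix an equilibrium with profits $u_1,\dots,u_N$.

\emph{Step 2: profits are positive.} If a best response has positive capacity, then its price is positive. The payoff at that price is strictly concave in capacity and vanishes at zero, so the profit is positive. Thus firms with $u_i=0$ offer no capacity, almost surely. Not all firms can do so, since the bid $(1,K)$ would then be profitable.

Let $L$ be the lowest point in the price supports of the firms with $u_i>0$, and let $u_0=\max_x\{LV(x)-\gamma x\}$. Such a firm whose support contains $L$ earns at most $u_0$, so $u_0>0$ and $L>0$. Any firm can earn arbitrarily close to $u_0$ by bidding just below $L$. Hence $u_i\geq u_0$ for all $i$. Since $V(x)\leq x$, almost all bids lie in $[L,1]\times[u_0,K]$.

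\emph{Step 3: atoms and equal profits.} For $p\in[L,1]$, let $Z_i(p)=\sum_{j\neq i}S_j\mathbf{1}\{p_j<p\}$, and define
\[
Q_i(p,x)=\E[V(Z_i(p)+x)-V(Z_i(p))],\qquad v_i(p)=\max_{u_0\leq x\leq K}\{pQ_i(p,x)-\gamma x\}.
\]
Let $s_i(p)$ be the unique maximizer. Bidding just below $p$ shows that $v_i(p)\leq u_i$. The actual payoff of a bid $(p,x)$ with $x\geq u_0$ is at most $pQ_i(p,x)-\gamma x$, and is strictly less if a rival has an atom at price $p$. Therefore $v_i(p_i)=u_i$ and $S_i=s_i(p_i)$ almost surely, and no two firms have an atom at the same price.

Suppose that firm $i$ has an atom at $p<1$. For $j\neq i$, the right limit of $v_j$ at $p$ is strictly less than $v_j(p)\leq u_j$. So no rival bids in some interval $[p,p+\epsilon)$. On that interval $v_i$ is strictly increasing, which contradicts $v_i(p)=u_i$. Consequently, $F_i(p)=\Prob(p_i<p)$ and $v_i$ are continuous on $[L,1]$.

At the lowest point $L_i$ of firm $i$'s price support, $Z_j(L_i)\leq Z_i(L_i)$ almost surely. Hence $u_j\geq v_j(L_i)\geq v_i(L_i)=u_i$. All firms therefore have the same profit $u$.

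\emph{Step 4: symmetry.} Fix $i\neq j$. Define a signed measure on $[u_0,K]$ by
\[
\delta_p(A)=\Prob(p_i<p,\,S_i\in A)-\Prob(p_j<p,\,S_j\in A).
\]
Let $e(p)$ be the supremum of $\int g\,d\delta_p$ over $1$-Lipschitz functions $g$ on $[0,K]$ with $g(0)=0$. Then $e(p)=0$ if and only if $\delta_p=0$. We measure distances between prices with the continuous, strictly increasing function $\Lambda(p)=p+\sum_kF_k(p)$.

Let $Y$ be the capacity offered below $p$ by the firms other than $i$ and $j$, and put
\[
J_p(x,y)=\E\left[V(Y+x)+V(Y+y)-V(Y)-V(Y+x+y)\right].
\]
By independence of the bids,
\[
Q_i(p,x)-Q_j(p,x)=\int J_p(x,y)\,\delta_p(dy).
\]
For $\tau\in[0,1]$, let $x_\tau(p)$ maximize $p(\tau Q_i+(1-\tau)Q_j)(p,x)-\gamma x$ over $[u_0,K]$. This objective is strongly concave with modulus $LM_{NK}$, and its $x$-derivative is Lipschitz in $\Lambda(p)$. Also, $\partial_xJ_p(x,\cdot)$ is $M$-Lipschitz and vanishes at zero. Therefore
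\begin{equation}\label{lip}
|x_\tau(p)-x_\tau(p')|\leq C|\Lambda(p)-\Lambda(p')|,\qquad|s_i(p)-s_j(p)|\leq Ce(p).
\end{equation}
The envelope theorem in $\tau$ gives
\[
v_i(p)-v_j(p)=p\int k_p\,d\delta_p,\qquad k_p(y)=\int_0^1J_p(x_\tau(p),y)\,d\tau.
\]
We have $k_p(0)=0$ and $k_p\geq M_{NK}u_0^2$ on $[u_0,K]$. Moreover, $\partial_yJ_p=\E[V'(Y+y)-V'(Y+x+y)]$. So $k_p$ is $C$-Lipschitz and, by (\ref{lip}), $k_p-k_{p'}$ has Lipschitz constant at most $C|\Lambda(p)-\Lambda(p')|$.

Let $\mathcal{A}=\{p\in[L,1]:v_i(p)=v_j(p)\}$. This set is closed, and it contains $L$ because $\delta_L=0$. Take $a<b$ in $\mathcal{A}$, and let $h=\Lambda(b)-\Lambda(a)$. Write $\delta_b-\delta_a=\eta_i-\eta_j$, where $\eta_i$ and $\eta_j$ are the two firms' contributions from prices in $[a,b)$. Their masses $\beta_i,\beta_j$ are at most $h$. Since $\int k_a\,d\delta_a=\int k_b\,d\delta_b=0$,
\begin{equation}\label{balance}
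\left|\int k_b\,d(\eta_i-\eta_j)\right|=\left|\int(k_b-k_a)\,d\delta_a\right|\leq Che(a).
\end{equation}
By (\ref{lip}), both $\eta_i$ and $\eta_j$ are supported within distance $C(e(a)+h)$ of $s_i(a)$. Replacing $k_b$ in (\ref{balance}) by its value at $s_i(a)$ gives $|\beta_i-\beta_j|\leq Ch(e(a)+h)$. Making the same replacement for each test function $g$ gives
\begin{equation}\label{short}
e(b)\leq(1+Ch)e(a)+Ch^2.
\end{equation}

Suppose now that $(a,b)$ is a \emph{gap}, meaning that it contains no point of $\mathcal{A}$. Then $v_i-v_j$ has constant sign on it. One of the two firms would earn less than $u$ at all these prices, so it has no mass there. By (\ref{balance}), the other has mass at most $Che(a)$. Thus, across a gap,
\begin{equation}\label{gap}
e(b)\leq(1+Ch)e(a).
\end{equation}

Given $b\in\mathcal{A}$ and $\epsilon>0$, we can pass from $L$ to $b$ through finitely many points of $\mathcal{A}$, so that each step has $h\leq\epsilon$ or crosses a gap. Indeed, from a point $a$, go to the last point of $\mathcal{A}\cap[a,b]$ within distance $\epsilon$ of $a$. If this is not $b$, go on to the first point of $\mathcal{A}$ at distance at least $\epsilon$ from $a$, and repeat. The lengths of the steps sum to at most $N+1$. Iterating (\ref{short}) and (\ref{gap}) from $e(L)=0$ gives $e(b)\leq C\epsilon$. Hence $e=0$ on $\mathcal{A}$.

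It follows that neither firm has mass in a gap. Then $\delta_p=0$ and $v_i=v_j$ throughout the gap, so there are no gaps. If $a=\max\mathcal{A}<1$, then one firm has no mass in $(a,1]$. Since $\delta_a=0$, neither does the other, and again $v_i=v_j$ there, a contradiction. So $\mathcal{A}=[L,1]$ and $\delta_1=0$. The two firms have equal mass at price $1$, which must be zero by Step 3. Since $S_i=s_i(p_i)$ and $s_i=s_j$, their strategies coincide.

\emph{Step 5: identification.} Let $F$ and $v$ be the common price distribution and value function. If $F$ were constant on an interval $[a,b]\subseteq[L,1]$ with $a$ in its support, then $v(b)>v(a)=u$. So $F$ increases strictly and continuously from $0$ to $1$, and $v\equiv u$. Put $p(q)=F^{-1}(q)$, $s(q)=s_1(p(q))$, and $w=u/\gamma$. Then $p(q)Q_q(x)\leq\gamma(w+x)$ for all $x\geq0$, with equality at $s(q)$. This is (\ref{curve}), and $p(1)=1$.
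\end{proof}

For the remaining proofs, fix an equilibrium and let $\lambda(q)=\gamma/p(q)$. Step 5 and the first-order condition at $s(q)>0$ give
\begin{gather}
Q_q(x)\leq\lambda(q)(w+x)\quad\text{for all }x\geq0,\text{ with equality at }x=s(q),\label{opt}\\
\lambda(q)=\E V'(Z_q+s(q))\geq\gamma=V'(K),\qquad\lambda(1)=\gamma.\label{foc}
\end{gather}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Constants here depend only on $V$ and $\gamma$. By (\ref{opt}) and (\ref{foc}),
\[
w\lambda(q)=Q_q(s(q))-s(q)Q_q'(s(q))=\int_0^{s(q)}x\,\bigl(-Q_q''(x)\bigr)\,dx.
\]
The right side is at most $Ms(q)^2/2$, so $s(q)\geq c\sqrt w$. Next,
\[
V'(K)\leq\lambda(q)\leq V'(0)\,\Prob(Z_q\leq2K)+V'(2K),
\]
so $\Prob(Z_q\leq2K)\geq c$. The integral is thus at least $cM_{3K}s(q)^2/2$, and $s(q)\leq C\sqrt w$.

Consequently $Z_1+s(1)$ lies between $cN\sqrt w$ and $CN\sqrt w$ almost surely. Since $\E V'(Z_1+s(1))=V'(K)$, the point $K$ lies in the same interval. This gives $c/N^2\leq w\leq C/N^2$ and $s\leq C/N$.

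It follows that $\E Z_1\leq C$ and $\operatorname{Var}Z_1\leq C/N$. Hence
\[
|V'(\E Z_1)-V'(K)|\leq M\,\E|Z_1+s(1)-\E Z_1|\leq C/\sqrt N,
\]
and regularity gives $|\E Z_1-K|\leq C/\sqrt N$. The total $S$ is distributed as $Z_1$ plus one more capacity, so $\E(S-K)^2\leq C/N$. Finally, $0\leq\cC-\cC^*\leq(M/2)\E(S-K)^2$ and $\cP=\cC+N\gamma w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rw}]
Let $y^t$ be the state of charge minus $z/2$, so that $y^0=0$, and let $\rho^t=|B^t-X^t|\leq|B^t|$. Then
\[
(y^t+B^t)^2=(y^{t+1})^2+z\rho^t+(\rho^t)^2.
\]
Taking expectations and averaging over $t$ gives
\[
1=zG(z)+\frac{1}{T+1}\sum_t\E(\rho^t)^2+\frac{\E(y^{T+1})^2}{T+1}.
\]
Hence $G(z)\leq1/z$. Also $G\leq m\leq1$. By H\"older's inequality, the middle term is at most $G(z)^{2/3}\kappa^{1/3}\leq\kappa^{1/3}z^{-2/3}$. For $z\leq10K$, the last term is at most $z^2/(4K^3)\leq250/z$. This proves the expansion of $G$ on $[1,10K]$.

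By convexity, for $0<h\leq z$,
\[
\frac{G(z)-G(z+h)}{h}\leq V'(z)\leq\frac{G(z-h)-G(z)}{h}.
\]
Taking $h=z/2$ gives $V'(z)\leq4/z^2$, and Lemma~\ref{lem:agg} gives $V'\leq1$. Taking $h=z^{2/3}$ gives the expansion of $V'$ on $[8,5K]$, and it is trivial on $[1,8]$. The lower bounds follow from the expansions for large $z$, and from monotonicity for small $z$.
\end{proof}

The proof of Theorem~\ref{thm:main} tracks the expected residual left by the cheaper rivals,
\[
H(q)=\E G(Z_q)\in(0,1].
\]
Let $Z_q^-$ be defined like $Z_q$, but with $n-1$ rivals. Differentiating one rival at a time, and using the convexity of $G$, we obtain
\begin{equation}\label{ode}
-H'(q)=n\,\E\left[G(Z_q^-)-G(Z_q^-+s(q))\right]\geq nQ_q(s(q))=n\lambda(q)(w+s(q)).
\end{equation}
Since $H(q)-G(x)\leq Q_q(x)\leq H(q)$, (\ref{opt}), (\ref{foc}), and Lemma~\ref{lem:rw} give, for every $x>0$,
\begin{equation}\label{basic}
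\frac{H(q)-1/x}{w+x}\leq\lambda(q)\leq\frac{H(q)}{w},\qquad s(q)\leq\frac{2}{\sqrt{\lambda(q)}}.
\end{equation}
At $q=1$, these imply
\begin{equation}\label{top}
\gamma w\leq H(1)\leq\gamma(w+K)+1/K,\qquad w\leq CK^2.
\end{equation}

Define $I$ on $[0,1]$ by
\[
e^{-I(q)}=\max_{0\leq r\leq q}(1-r)(1-q+r)^2=
\begin{cases}1-q,&q\leq1/2,\\ 4(2-q)^3/27,&q\geq1/2.\end{cases}
\]
Then $I(0)=0$, $I(1)=\ln(27/4)$, $1\leq I'\leq3$, and $1-q\leq e^{-I(q)}$. Write
\[
\ell=\ln K,\qquad\bar q=\min\{1,2\ell/n\},\qquad\nu=\min\{N,2\ell\}.
\]

\begin{lemma}\label{lem:rec}
Under Assumption A, every equilibrium satisfies
\[
wH(q)\leq w(1-q)^n+C\nu^2\left(1+\sqrt w\,e^{-nI(q)/2}\right),\qquad0\leq q\leq\bar q.
\]
Moreover, $w\leq C\nu^2K\,\Xi$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:rw} implies $G(z)^2\leq C(V'(z)+\gamma)$ for all $z\geq0$. One particular rival lies above quantile $r$ with probability $1-r$. Hence, by (\ref{foc}) and (\ref{basic}),
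\[
(1-r)\,\E G(Z_r^-+s(r))^2\leq\E G(Z_r+s(r))^2\leq C\lambda(r)\leq CH(r)/w.
\]
By the Cauchy-Schwarz inequality,
\begin{equation}\label{sqrt}
\E G(Z_r^-+s(r))\leq C\sqrt{\frac{H(r)}{w(1-r)}}.
\end{equation}

We now decompose $H(q)$ according to the highest rival quantile $r$ below $q$. With probability $(1-q)^n$ there is none. Otherwise, one of the $n$ rivals is at $r$ and the other $n-1$ avoid $[r,q)$, which they do with probability $(1-q+r)^{n-1}$. Conditional on avoiding it, they remain independent and their density on $[0,r)$ is at least one. Their capacity below $r$ therefore stochastically dominates $Z_r^-$. Writing $h=wH$ and using (\ref{sqrt}), we get
\[
h(q)\leq w(1-q)^n+Cn\int_0^q(1-q+r)^{n-1}\sqrt{\frac{h(r)}{1-r}}\,dr.
\]
For $q\leq\bar q$, we have $n\int_0^q(1-r)^{-1/2}dr\leq2nq\leq2\nu$, so
\begin{equation}\label{rec}
h(q)\leq w(1-q)^n+C\nu\max_{r\leq q}\,(1-q+r)^{n-1}\sqrt{h(r)}.
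\end{equation}

Let $W(q)=\sqrt w\,e^{-(n-1)I(q)/2}$. For $r\leq q$,
\[
(1-q+r)^{n-1}\sqrt{w(1-r)^n}\leq W(q),\qquad(1-q+r)^{n-1}\sqrt{W(r)}\leq\sqrt{W(q)}.
\]
The first inequality follows from the definition of $I$. The second follows from $1-q+r\leq e^{-(q-r)}$ and $I(q)-I(r)\leq4(q-r)$. Let $D$ be the least number, not smaller than one, such that
\[
h(q)\leq w(1-q)^n+D(1+W(q))\quad\text{on }[0,\bar q].
\]
Substituting this bound shows that the maximum in (\ref{rec}) is at most
\[
W(q)+\sqrt D\left(1+\sqrt{W(q)}\right)\leq2\sqrt D\,(1+W(q)).
\]
By minimality, $D\leq C\nu\sqrt D$, so $D\leq C\nu^2$. Since $I$ is bounded, the first claim follows.

By (\ref{top}), $\gamma w^2\leq h(1)\leq h(\bar q)$. If $\bar q=1$, this gives
\[
w^2\leq C\nu^2K^2\left(1+\sqrt w\,(4/27)^{n/2}\right).
\]
Hence $w\leq C\nu K+C\nu^{4/3}K^{4/3}(4/27)^{n/3}\leq C\nu^2K\Xi$. If $\bar q<1$, then $(1-\bar q)^n\leq e^{-nI(\bar q)}\leq K^{-2}$. Together with $w\leq CK^2$, this gives $h(\bar q)\leq C\nu^2$, and so $w\leq C\nu K$.
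\end{proof}

The next lemma shows that once the residual is small compared with $1/w$, prices cannot be much above the competitive level $\gamma/H^2$.

\begin{lemma}\label{lem:price}
Under Assumption A, for each $\delta\in(0,1/12]$ there is $z_0=z_0(\delta,\kappa)\geq1$ such that
\[
\frac1K\leq H(q)\leq\frac{\delta^2}{w+z_0}\quad\Longrightarrow\quad\lambda(q)\geq(1-4\delta)H(q)^2.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rw}, we can choose $z_0$ so that $(1/G)'=V'/G^2\geq1-\delta$ on $[z_0,5K]$. Let $y=H(q)$ and $x=\delta/y$. The hypothesis gives $x\leq K$, $z_0\leq\delta x$, and $w\leq\delta x$. Put $\xi=(1-\delta)(x-z_0)$, so that $(1-\delta)^2x\leq\xi\leq x$.

For $z\leq4K$, we have $1/G(z+x)\geq1/G(z)+\xi$. Therefore
\[
G(z)-G(z+x)\geq\chi(G(z)),\qquad\text{where }\chi(v)=\frac{\xi v^2}{1+\xi v}.
\]
The function $\chi$ is convex on $[0,\infty)$. Its tangent line at $y$ vanishes at $y/(2+\xi y)\geq y/3$. For $z>4K$, we have $G(z)\leq y/4$, where this line is negative. So, for every $z\geq0$, $G(z)-G(z+x)$ is at least the value of the tangent line at $G(z)$. Taking the expectation at $z=Z_q$ gives $Q_q(x)\geq\chi(y)$. By (\ref{opt}),
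\[
\lambda(q)\geq\frac{\xi y^2}{(1+\xi y)(w+x)}\geq\left(\frac{1-\delta}{1+\delta}\right)^2y^2\geq(1-4\delta)y^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} By (\ref{top}) and Lemma~\ref{lem:rec},
\[
\cP\leq N\gamma(w+K)+H(1)\leq CN^3\,\Xi/K.
\]
This is the upper bound, since $\cC^*$ is of order $1/K$.

For the lower bound, $Z_q=0$ with probability $(1-q)^n$. So (\ref{opt}) with $x=1$ gives $\lambda(q)\geq c(1-q)^n/(w+1)$, and (\ref{basic}) gives
\begin{equation}\label{size}
s(q)\leq C\sqrt{w+1}\,(1-q)^{-n/2}.
\end{equation}
With probability $(2/3)^N$, all $N$ quantiles are at most $2/3$. In that event, Lemma~\ref{lem:rec} and (\ref{size}) give
\[
S\leq\bar z:=CN^2(K\Xi)^{1/2}\,3^{N/2}.
\]
The claimed bound is trivial when $\Xi$ is below a constant, because $\cC\geq\cC^*$. Otherwise $K=\Xi^3(27/4)^N$, so
\[
\bar z=CN^2(2/3)^NK/\Xi\leq K.
\]
Lemma~\ref{lem:rw} now gives $\cC\geq(2/3)^NG(\bar z)\geq c\,\Xi/(N^2K)$.

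\emph{Part 2.} For fixed $N$, we have $w\leq C_NK^{4/3}$. By (\ref{size}), $S/K^{2/3}$ is bounded in probability. For $z\leq K$, Markov's inequality and Part 1 give
\[
\Prob(S\leq z)\leq\cC/G(z)\leq C_N(1+z)K^{-2/3}.
\]
So the reciprocal is bounded in probability too.

\emph{Part 3.} If $N\leq(1-\epsilon)\log_{27/4}K$, then $\Xi\geq K^{\epsilon/3}$ and $N\leq\ell$, so Part 1 applies.

Suppose that $N\geq(1+\epsilon)\log_{27/4}K$. Then $\Xi=1$ and $w\leq C\ell^2K$. Fix $\delta\in(0,1/12]$, and take $K$ large in terms of $\kappa$, $\epsilon$, and $\delta$. Since $\cP\leq(N/n)\Pi$, where
\[
\Pi=\gamma n\int_0^1(w+s(q))\,dq+H(1),
\]
it suffices to prove that $\Pi\leq(1+C_\epsilon\delta)\cC^*$.

Let $\bar w=w+z_0$. Let $q_*$ be the first $q$ with $H(q)\leq\delta^2/\bar w$, or $1$ if there is none. For $q<q_*$, taking $x=2/H(q)$ in (\ref{basic}) gives
\begin{equation}\label{early}
\lambda(q)\geq c_\delta H(q)/\bar w.
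\end{equation}

We first show that, provided $H(1)\leq\delta^2/\bar w$,
\begin{equation}\label{late}
\gamma n\int_{q_*}^1(w+s(q))\,dq+H(1)\leq(1+4\delta)\,\cC^*.
\end{equation}
Define $\pi(y)=p(q)$ when $y=H(q)$, and $\pi(y)=1$ when $y<H(1)$. By (\ref{ode}), the left side of (\ref{late}) is at most $\int_0^{H(q_*)}\pi(y)\,dy$. We always have $\pi\leq1$. For $1/K\leq y\leq H(q_*)$, Lemma~\ref{lem:price} gives $\pi(y)\leq\gamma/((1-4\delta)y^2)$; when $y<H(1)$, this follows by applying the lemma at $q=1$, where $\lambda=\gamma$. The integral is thus at most $1/K+\gamma K/(1-4\delta)$. Since $\gamma K\sim1/K$ and $\cC^*\sim2/K$, this proves (\ref{late}).

There are now two cases.

\emph{Case $w\leq\sqrt K$.} By (\ref{top}), $H(1)\leq C/K\leq\delta^2/\bar w$, so (\ref{late}) holds. By (\ref{ode}) and (\ref{early}),
\[
\gamma n\int_0^{q_*}(w+s(q))\,dq\leq C_\delta\gamma\bar w\int_{\delta^2/\bar w}^1\frac{dy}{y}\leq C_\delta K^{-3/2}\ell\leq\delta\,\cC^*.
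\]
Hence $\Pi\leq(1+5\delta)\cC^*$.

\emph{Case $w>\sqrt K$.} Here $\bar w\leq2w$. Choose $q_1$ with $nI(q_1)=(1+\epsilon/2)\ell$. Since $nI(1)\geq(1+\epsilon)\ell-2$ and $1\leq I'\leq3$, such a point exists and satisfies $q_1\leq\bar q$ and $1-q_1\geq c_\epsilon$. We have
\[
w(1-q_1)^n\leq we^{-nI(q_1)}\leq C\ell^2K^{-\epsilon/2}\leq1,
\]
so Lemma~\ref{lem:rec} gives $wH(q_1)\leq C\ell^2$. For $q<q_*$, (\ref{ode}) and (\ref{early}) give $-H'\geq c_\delta nH$. Therefore $q_*\leq q_1+C_\delta(\ln\ell)/n$. Since $n\geq\ell/2$, we obtain
\[
1-q_*\geq c_\epsilon,
\]
with $c_\epsilon$ independent of $\delta$. In particular, (\ref{late}) holds.

The firms below $q_*$ offer little capacity. Indeed, (\ref{ode}) and (\ref{basic}) give $ns\leq-2H'/(w\lambda^{3/2})$, and so, by (\ref{early}),
\begin{equation}\label{little}
n\int_0^{q_*}s(q)\,dq\leq\frac{C_\delta}{w}\int_{\delta^2/\bar w}^\infty\left(\frac{\bar w}{y}\right)^{3/2}dy\leq C_\delta w.
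\end{equation}
No random capacity has expected social cost below $\cC^*$. Applying this to $Z_1$, and then using (\ref{late}) and (\ref{little}), gives
\[
\cC^*\leq\gamma n\int_0^1s(q)\,dq+H(1)\leq(1+4\delta)\cC^*-\gamma w\left(n(1-q_*)-C_\delta\right).
\]
As $n\to\infty$, the last bracket is eventually at least $c_\epsilon n/2$. Hence $\gamma nw\leq C_\epsilon\delta\,\cC^*$. Adding this to the second inequality above yields $\Pi\leq(1+C_\epsilon\delta)\cC^*$.

Since $\delta$ is arbitrary, $\cP/\cC^*\to1$, and hence $\cC/\cC^*\to1$. Finally, fix $\eta\in(0,1)$. The convex function $\gamma z+G(z)$ is minimized at $K$. By Lemma~\ref{lem:rw}, for large $K$ it exceeds $(1+c\eta^2)\cC^*$ at $z=(1\pm\eta)K$, and thus whenever $|z-K|\geq\eta K$. Therefore $\Prob(|S-K|\geq\eta K)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seq}]
No price exceeds $1$, so $\cP\leq m\leq1$. This gives the upper bound.

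For the lower bound, let $a=V(2)-V(1)$. By Lemma~\ref{lem:rw}, $a\geq c$ and $V(1)\geq c$. Suppose that firm 2 commits capacity $1$. If $S_1\leq1$, then firm 2 obtains revenue at least $a$ by pricing at the cap. If $S_1>1$, then firm 1 can guarantee itself revenue $a$ in the same way. Its throughput is at most $1$, so in any equilibrium of the pricing stage its price is almost surely at least $a$. By pricing just below $a$, firm 2 can then obtain revenue arbitrarily close to $aV(1)$.

Thus firm 2 earns at least $aV(1)-\gamma\geq c$ in every subgame perfect equilibrium. The operator pays at least this much, and $\cC^*$ is of order $1/K$.
\end{proof}

\end{document}
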